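\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\SX}{S_{X^*}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\inte}{\mathrm{int}\,}
\newcommand{\cconv}{\overline{\mathrm{conv}}\,}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\wt}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Stability of a convex feasibility problem]{A geometric characterization of stability for a convex feasibility problem}
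\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given closed convex sets $A$ and $B$ in a normed space $X$, the convex
feasibility problem asks for a common point or, more generally, for
points realizing the distance between the sets. De Bernardi,
Miglierina and Molho proved that a solution $a\in A$ is stable under
Attouch-Wets perturbations, whatever $B$ is, if $A$ is a body which is
locally uniformly rotund at $a$.

We replace their hypothesis by a condition on $A$ and $a$ which is
necessary and sufficient. The characterization holds for bodies in
normed spaces and for arbitrary closed convex sets in Banach spaces.
The conclusion is strengthened too: approximate solutions are allowed,
and the perturbations of $B$ need only be slice convergent, which we
show to be optimal. We also treat problems with more than one
solution. Finally, we prove that a separable Banach space is
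nonreflexive if and only if it contains a noncompact bounded closed
convex set with empty interior at every point of which stability holds.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ and $B$ be nonempty closed convex subsets of a normed space
$X$. To solve the $2$-sets convex feasibility problem means to find a
point of $A\cap B$ or, when there is none, a point of $A$ as close as
possible to $B$. If the data are known only through approximating sets
$A_n$ and $B_n$, one would like the solutions $a_n\in A_n$ of the
approximating problems to converge to a solution of the original one.

In finite dimension this happens as soon as the solution is unique
\cite[Theorem~3.5]{DMM}, but already in $\ell_2$ uniqueness is not
enough \cite[Example~5.1]{DMM}. The main theorem of De Bernardi,
Miglierina and Molho \cite[Theorem~4.5]{DMM} restores stability by a
hypothesis on \emph{one} of the sets. It states that if $A$ has
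nonempty interior and is locally uniformly rotund (LUR) at $a$, and if
either $A\cap B=\{a\}$ or $\|a-b\|=\dist(A,B)>0$ for some $b\in B$,
then the solutions $a_n$ converge to $a$ in norm whenever $A_n\to A$
and $B_n\to B$ in the Attouch-Wets sense.

The related results known to us are of two kinds. Those of the first
kind impose conditions on the \emph{pair} $(A,B)$. As observed in
\cite{DM1}, the proof in \cite{DMM} applies when the two sets are
separated by a functional that strongly exposes $A$ at their common
point. In Hilbert spaces such a pair is regular in the sense of
Bauschke and Borwein \cite{BB} (see \cite{DM2}), and for bounded
solution sets regularity is equivalent to a stability property of
alternating projections \cite{DM2,BDDM}. For general convex
minimization problems, Beer and Lucchetti \cite{BL} identified
Attouch-Wets stability of approximate minimizers with well-posedness.
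The results of the second kind concern the case where $A$ is a ball.
Here the links between rotundity, the Kadec-Klee property and the
behaviour of minimizing sequences have been studied since Fan and
Glicksberg \cite{FG}; see \cite{BLLN,GM} for nonreflexive spaces, and
\cite{DS} for points strongly exposed by all their support
functionals. These results do not determine the sets $A$ and the
points $a$ for which stability holds regardless of $B$.

Our purpose is to determine them. We introduce the \emph{firm} points
of a closed convex set (Definition~\ref{def:firm}) and prove, when $X$
is complete or $A$ has nonempty interior, the following alternative
for $a\in\partial A$ (Theorem~\ref{thm:main}).
\begin{itemize}
\item If $a$ is firm, every problem $(A,B)$ having $a$ as its only
solution is stable. This remains true if the perturbed problems are
solved only approximately, and if $B_n\to B$ only for the slice
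convergence (the Mosco convergence, when $X$ is reflexive).
\item If $a$ is not firm, there is a bounded $B$ with $A\cap B=\{a\}$
such that stability fails even when $A$ is kept fixed and $B$ is
translated along a line.
\end{itemize}
LUR points are firm, so this contains \cite[Theorem~4.5]{DMM}. A firm
point, however, need not be an extreme point, nor even a support
point. In a reflexive space firmness reduces to the Kadec-Klee
property at $a$. In general there are exactly two further
obstructions, both located in the bidual. The first comes from the
support functionals at $a$. The second occurs only for sets with empty
interior, and the support functionals at $a$ do not detect it.

Section~\ref{sec:prel} fixes the notation and collects some standard
facts. In Section~\ref{sec:suff} we define firm points and prove the
stability theorem. In Section~\ref{sec:char} we construct the unstable
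problems and obtain the characterization, together with a version for
bounded solution sets. Section~\ref{sec:ex} contains the examples,
including the characterization of reflexivity stated in the abstract.
There we also discuss the optimality of the set convergences, and show
that the LUR theorem extends to three sets only in reflexive spaces.

\section{Notations and preliminaries}\label{sec:prel}

In what follows $X\ne\{0\}$ is a real normed space, with closed unit
ball $B_X$ and unit sphere $S_X$. A \emph{body} is a closed convex set
with nonempty interior. For nonempty $A,B\subset X$ we put
$\dist(A,B)=\inf\{\|x-y\|;\,x\in A,\ y\in B\}$ and, as in \cite{DMM},
$$\m(A,B)=\{a\in A;\ \dist(a,B)=\dist(A,B)\}.$$
Thus $\m(A,B)=A\cap B$ for closed sets that meet. A functional
$f\in\SX$ \emph{supports} $A$ at $a\in A$ if $f(a)=\sup f(A)$. It
\emph{strongly exposes} $A$ at $a$ if, in addition, the diameter of
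the slice $\{x\in A;\,f(x)>f(a)-\alpha\}$ tends to $0$ as
$\alpha\to0^+$. A boundary point $a$ of a body $A$ is an \emph{LUR
point} if $y_n\to a$ whenever $y_n\in\partial A$ and
$\dist(\frac{a+y_n}2,\partial A)\to0$.

We regard $X$ as a subspace of $X^{**}$ and write $f(\xi)$ for the
pairing of $f\in X^*$ and $\xi\in X^{**}$. For a nonempty convex set
$C\subset X$, we denote by $\overline C$ its closure in $X$ and by
$\wt C$ its weak$^*$ closure in $X^{**}$. By the separation theorem,
$\xi\in\wt C$ if and only if $f(\xi)\le\sup f(C)$ for all $f\in\SX$.
In particular, $X\cap\wt C=\overline C$. If $F$ is a
finite-dimensional subspace of $X$, then
\begin{equation}\label{eq:distF}
\dist(\xi,F)=\sup\{g(\xi);\ g\in B_{X^*},\ g|_F=0\}\qquad(\xi\in X^{**}).
\end{equation}

The next two facts are known (for the second, compare
\cite{Jameson,Robinson,BB}). We include their short proofs.

\begin{fact}\label{fact:bounded}
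If $C\subset X$ is convex, $\xi\in\wt C$ and $R>\|\xi\|$, then $\xi$
belongs to the weak$^*$ closure of $C\cap RB_X$.
\end{fact}

\begin{proof}
Let $U$ be a convex weak$^*$ open neighbourhood of $\xi$ and let
$K=C\cap U$, so that $\xi\in\wt K$. If $K$ missed $RB_X$, some
$f\in\SX$ would satisfy $f\ge R$ on $K$, whence $f(\xi)\ge R>\|\xi\|$.
\end{proof}

\begin{fact}\label{fact:open}
Let $A,C\subset X$ be closed convex sets containing $0$, with $C$
bounded.
\begin{enumerate}
\item[(a)] If $X$ is complete or $A$ is a body, and
$0\in\inte\overline{A-C}$, then $0\in\inte(A-C)$.
\item[(b)] If $\delta>0$ and $\delta B_X\subset A-C$, then
$$\dist(y,A\cap C)\le\delta^{-1}\diam(C)\,\dist(y,A)\qquad(y\in C).$$
\end{enumerate}
\end{fact}

\begin{proof}
(a) If $A$ is a body, the convex set $A-C$ has interior points, so it
has the same interior as its closure. Let $X$ be complete,
$\delta B_X\subset\overline{A-C}$ and $\|v\|\le\delta/2$. Choose
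inductively $p_i\in A$ and $q_i\in C$ with
$\|v-\sum_{i\le n}2^{-i}(p_i-q_i)\|\le2^{-n-1}\delta$. The series
$\sum2^{-i}q_i$ converges to some $q\in C$. The partial sums of
$\sum2^{-i}p_i$ lie in $A$ and converge to $v+q$. Hence $v\in A-C$.

(b) Let $y\in C\setminus A$, $x\in A$ and $\eta=\|x-y\|$. Write
$\delta(y-x)/\eta=p-q$ with $p\in A$, $q\in C$. The point
$$\frac{\delta x+\eta p}{\delta+\eta}=\frac{\delta y+\eta q}{\delta+\eta}$$
lies in $A\cap C$, at distance at most $\eta\,\diam(C)/\delta$ from $y$.
\end{proof}

\subsection*{Convergence of sets}
We refer to \cite{Beer} for the following notions.

\begin{definition}
Let $C$ and $C_n$ ($n\in\N$) be nonempty closed convex subsets of $X$.
We say that $C_n\to C$
\begin{enumerate}
\item for the \emph{Attouch-Wets convergence} if
$\dist(\cdot,C_n)\to\dist(\cdot,C)$ uniformly on bounded sets;
\item for the \emph{slice convergence} if $\dist(W,C_n)\to\dist(W,C)$
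for every nonempty bounded closed convex set $W\subset X$.
\end{enumerate}
\end{definition}

Whenever we use these terms, the sets are understood to be nonempty,
closed and convex. The first definition is equivalent to the one
adopted in \cite{DMM}, and it clearly implies the second. In reflexive
spaces the slice convergence coincides with the Mosco convergence.

\section{Convergence of minimal distance points: a sufficient condition}\label{sec:suff}

Let $A\subset X$ be a closed convex set. A point $a\in A$ is a
\emph{Kadec-Klee point} of $A$ if every sequence in $A$ that converges
weakly to $a$ converges in norm. For $\xi\in\wt A$ we put
$$\textstyle D(\xi)=\{x\in X;\ \frac{x+\xi}2\in\wt A\}.$$
This is a closed convex subset of $X$ containing $A$.

\begin{definition}\label{def:firm}
Let $a\in\partial A$. An element $\xi\in\wt A$ is \emph{tangent at
$a$} if it satisfies at least one of these conditions:
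\begin{enumerate}
\item[(T1)] $f(\xi)=f(a)$ for some $f\in\SX$ that supports $A$ at $a$;
\item[(T2)] $D(\xi)$ has empty interior in $X$.
\end{enumerate}
We call $a$ a \emph{firm point} of $A$ if it is a Kadec-Klee point of
$A$ and every element tangent at $a$ belongs to $X$.
\end{definition}

These notions are invariant under translations by vectors of $X$. The
point $a$ is always tangent at $a$: if $A$ is a body then (T1) holds,
and otherwise $D(a)=2A-a$ has empty interior.

\begin{remark}\label{rem:firm}
(a) If $X$ is reflexive, or more generally if $\wt A\subset X$, the
firm points of $A$ are just its Kadec-Klee boundary points. For
instance, $(0,e_1)$ is a firm point of the cylinder
$[-1,1]\times B_{\ell_2}\subset\mathbb R\oplus_2\ell_2$, although it
is not an extreme point.

(b) If $A$ is a body, (T2) never occurs, because $D(\xi)\supset A$.

(c) Let $A$ be a body and suppose that each functional supporting $A$
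at $a\in\partial A$ strongly exposes $A$ at $a$. Then $a$ is firm.
Indeed, at least one such functional exists, so $a$ is a Kadec-Klee
point. If $\xi$ and $f$ are as in (T1), then $\xi$ lies in the
weak$^*$ closure of each slice given by $f$, so $\xi=a$. By
\cite[Lemma~4.3]{DMM}, LUR points have the property just assumed.
Hence \emph{every LUR point is firm}.
\end{remark}

The role of tangent elements is explained by the following lemma.

\begin{lemma}\label{lem:dichotomy}
Let $A,C\subset X$ be closed convex sets containing $0$, with $C$
bounded. Assume that $X$ is complete or $A$ is a body. If
$0\notin\inte(A-C)$, then $A\cap C\subset\partial A$ and every
$\xi\in\wt A\cap\wt C$ is tangent at $0$.
\end{lemma}

\begin{proof}
A point of $C\cap\inte A$ would give $0\in\inte(A-C)$, which proves
the first assertion. Put $E=\overline{A-C}$. By
Fact~\ref{fact:open}(a), $0\in\partial E$. Let $\xi\in\wt A\cap\wt C$
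and suppose that (T2) fails. Since $\xi/2\in\wt C$, for each
$x\in D(\xi)$ we have
$$\textstyle\frac x2=\frac{x+\xi}2-\frac\xi2\in X\cap(\wt A-\wt C)\subset X\cap\wt E=E.$$
Thus $E$ is a body, and some $f\in\SX$ supports it at $0$. Then
$f\le0$ on $A$ and $f\ge0$ on $C$. It follows that $f$ supports $A$ at
$0$ and $f(\xi)=0$, so (T1) holds.
\end{proof}

\begin{lemma}\label{lem:bidual}
Let $a$ be a firm point of a closed convex set $A$, where $X$ is
complete or $A$ is a body. If $G\subset X$ is closed and convex and
$A\cap G=\{a\}$, then $\wt A\cap\wt G=\{a\}$.
\end{lemma}

\begin{proof}
Translate so that $a=0$. Let $\xi\in\wt A\cap\wt G$, $R>\|\xi\|$ and
$C=G\cap RB_X$. By Fact~\ref{fact:bounded}, $\xi\in\wt C$. If
$0\notin\inte(A-C)$, Lemma~\ref{lem:dichotomy} and firmness give
$\xi\in X$, hence $\xi\in A\cap G=\{0\}$.

If $0\in\inte(A-C)$, Fact~\ref{fact:open}(b) provides $L>0$ such that
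$\|y\|\le L\,\dist(y,A)$ for all $y\in C$. Suppose that $\xi\ne0$.
Take $g\in X^*$ with $g(\xi)>1$ and put $K=\{y\in C;\,g(y)>1\}$. Then
$\xi\in\wt K$ and $\dist(K,A)\ge(L\|g\|)^{-1}$. So
$\sup f(A)<\inf f(K)$ for some $f\in\SX$, which is incompatible with
$\xi\in\wt A\cap\wt K$.
\end{proof}

We can now prove the stability theorem. As in \cite{DMM,DM2}, possibly
unbounded sequences of solutions are handled by cutting segments at a
fixed distance from the limit solution.

\begin{theorem}\label{thm:suff}
Let $a$ be a firm point of a closed convex set $A\subset X$, where $X$
is complete or $A$ is a body. Let $B$ be a nonempty closed convex set
with $\m(A,B)=\{a\}$. Let $A_n\to A$ for the Attouch-Wets convergence
and $B_n\to B$ for the slice convergence. If
\begin{equation}\label{eq:approx}
a_n\in A_n,\qquad b_n\in B_n,\qquad\|a_n-b_n\|-\dist(A_n,B_n)\to0,
\end{equation}
then $\|a_n-a\|\to0$.
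\end{theorem}

\begin{proof}
Translate so that $a=0$, and put
\begin{equation}\label{eq:G}
d=\dist(A,B),\qquad G=\{x\in X;\ \dist(x,B)\le d\}.
\end{equation}
The set $G$ is closed and convex, it contains $B+dB_X$, and
$A\cap G=\m(A,B)$. By Lemma~\ref{lem:bidual}, $\wt A\cap\wt G=\{0\}$.

Choose $p_n\in A_n$ with $p_n\to0$. Then
$\dist(p_n,B_n)\to\dist(0,B)=d$. As
$\dist(A_n,B_n)\le\dist(p_n,B_n)$, condition \eqref{eq:approx} gives
$\limsup_n\dist(a_n,B_n)\le d$. By convexity of $\dist(\cdot,B_n)$,
\begin{equation}\label{eq:segment}
\textstyle\limsup_n\dist(x_n,B_n)\le d\quad\text{whenever }x_n\in[p_n,a_n].
\end{equation}

Suppose that $a_n\not\to0$. After passing to a subsequence, there is
$\epsilon>0$ with $\|p_n\|<\epsilon<\|a_n\|$ for all $n$. Take
$x_n\in[p_n,a_n]\subset A_n$ with $\|x_n\|=\epsilon$. The Attouch-Wets
convergence yields $w_n\in A$ with $\|w_n-x_n\|\to0$.

Let $\xi\in X^{**}$ be a weak$^*$ cluster point of $\{x_n\}$. It is
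also a cluster point of $\{w_n\}$, so $\xi\in\wt A$. We claim that
$\xi\in\wt G$. Otherwise there are $f\in\SX$ and $\alpha\in\mathbb R$
such that
$$f(\xi)>\alpha>\sup f(G)\ge\sup f(B)+d.$$
The set $W=\{x\in\epsilon B_X;\,f(x)\ge\alpha\}$ contains $x_n$ for
infinitely many $n$. By \eqref{eq:segment} and the slice convergence,
$$d\ge\textstyle\lim_n\dist(W,B_n)=\dist(W,B)\ge\alpha-\sup f(B)>d.$$
This contradiction proves the claim, and therefore $\xi=0$.

Since the bounded sequence $\{x_n\}$ has no other weak$^*$ cluster
point, it is weakly null, and so is $\{w_n\}$. But
$\|w_n\|\to\epsilon$, while $0$ is a Kadec-Klee point of $A$. This is
impossible.
\end{proof}

\begin{remark}
Theorem~\ref{thm:suff} implies \cite[Theorem~4.5]{DMM}. In view of
Remark~\ref{rem:firm}(c), we only have to check that $\m(A,B)=\{a\}$
when $a\in\m(A,B)$ is an LUR point and $d=\dist(A,B)>0$. The open
convex set $\{x;\,\dist(x,B)<d\}$ misses $A$ and is dense in the set
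$G$ of \eqref{eq:G}. Hence some $f\in\SX$ satisfies
$\sup f(A)=f(a)=\inf f(G)$. As $f$ strongly exposes $A$ at $a$, we get
$A\cap G=\{a\}$.
\end{remark}

\section{Convergence of minimal distance points: the characterization}\label{sec:char}

Given a boundary point of $A$ that is not firm, we have to build a
closed convex set which meets $A$ at that point only, and yet comes
arbitrarily close to $A$ away from it. As in \cite[Example~5.1]{DMM},
we shall push a sequence slightly in a fixed direction. The difficulty
is to keep the whole closed convex hull off $A$, especially when no
support functional is available.

Let us call a bounded sequence $\{x_n\}$ in $X$ \emph{evanescent} if
$$\textstyle\bigcap_{m\in\N}\cconv\{x_n;\ n\ge m\}\subset\{0\},$$
where the closures are taken in $X$. Weakly null sequences are
evanescent. The last case in the next proof is the classical
construction of James \cite{James}.

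\begin{lemma}\label{lem:select}
Let $A$ be a closed convex set containing $0$, and let $\xi\in\wt A$.
Assume that either $\xi\notin X$, or $\xi=0$ and $0$ is not a
Kadec-Klee point of $A$. Let a weak$^*$ neighbourhood
$U(x_1,\dots,x_{n-1})$ of $\xi$ be assigned to each finite, possibly
empty, sequence $x_1,\dots,x_{n-1}$ in $A$. Then there is an
evanescent sequence $\{x_n\}$ in $A$ such that $\inf_n\|x_n\|>0$ and
$x_n\in U(x_1,\dots,x_{n-1})$ for all $n$.
\end{lemma}

\begin{proof}
We choose the points inductively and write
$U_n=U(x_1,\dots,x_{n-1})$. If $\xi=0$, then $A$ contains a weakly
null sequence bounded away from $0$, and a suitable subsequence of it
works.

Let $\xi\notin X$ and $\dist(\xi,X)=0$, which may happen if $X$ is not
complete. For $x\in X$ we have
$$\textstyle\dist(x,A)=\sup_{f\in B_{X^*}}\bigl(f(x)-\sup f(A)\bigr)\le\|x-\xi\|.$$
Hence $\dist(\xi,A)=0$, and we can choose $x_n\in A\cap U_n$ with
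$\|x_n-\xi\|<\|\xi\|/(2n)$. Since $x_n\to\xi\notin X$ in norm, the
closed convex hulls of the tails have no common point in $X$.

Finally, let $\dist(\xi,X)>\theta>0$ and fix $R>\|\xi\|$. Given
$x_1,\dots,x_{n-1}$, use \eqref{eq:distF} to find $g_n\in\SX$ that
vanishes at these points and satisfies $g_n(\xi)>\theta$. By
Fact~\ref{fact:bounded}, there is $x_n\in A\cap RB_X\cap U_n$ with
$g_k(x_n)>\theta$ for all $k\le n$. In particular $\|x_n\|>\theta$. A
common point $z$ of the closed convex hulls of the tails would satisfy
$g_k(z)\ge\theta$ for every $k$. There is no such point, because
$g_k\to0$ pointwise on the closed linear span of $\{x_n\}$.
\end{proof}

\begin{lemma}\label{lem:partner}
Let $\{x_n\}$ be an evanescent sequence and let $H\subset X$ be a
closed convex set containing $0$. Assume one of the following.
\begin{enumerate}
\item[(a)] $H=\{x\in X;\,f(x)\le0\}$, where $f\in\SX$ and $f(x_n)\to0$.
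\item[(b)] $X$ is complete and $0\notin\inte(H-C)$, where
$C=\cconv\{0,x_1,x_2,\dots\}$.
\end{enumerate}
Then there are $u\in X$ and positive numbers $\delta_n\to0$ such that
the bounded set
$$B=\cconv\bigl(\{0\}\cup\{x_n+\delta_nu;\ n\in\N\}\bigr)$$
satisfies $H\cap B=\{0\}$.
\end{lemma}

\begin{proof}
We first describe the points of $B$ for an arbitrary choice of $u$ and
$\delta_n\to0$. Put $y_n=x_n+\delta_nu$ and let $z\in B$. Then
$z=\lim_j\sum_nt^j_ny_n$, where the sums are finite, $t_n^j\ge0$ and
$\sum_nt_n^j\le1$. Passing to a subsequence, assume that
$t^j_n\to t_n$ as $j\to\infty$, for each $n$; then $\sum_nt_n\le1$.
Choose integers $m_j\to\infty$ so slowly that
$\sum_{n\le m_j}|t_n^j-t_n|\to0$. Passing to a further subsequence,
assume that $s_j=\sum_{n>m_j}t_n^j$ converges to some $s\ge0$. We
claim that
\begin{equation}\label{eq:series}
\textstyle z=\sum_nt_ny_n,\quad\text{provided that this series converges in }X.
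\end{equation}
Indeed, in that case, since $\|y_n-x_n\|\to0$,
$$\textstyle r:=z-\sum_nt_ny_n=\lim_j\sum_{n>m_j}t^j_nx_n.$$
If $s=0$, then $r=0$ by boundedness. If $s>0$, then
$r/s=\lim_js_j^{-1}\sum_{n>m_j}t_n^jx_n$ lies in the closed convex
hull of every tail of $\{x_n\}$, and again $r=0$.

(a) Take $u$ with $f(u)=1$ and $\delta_n=|f(x_n)|+1/n$, so that
$f(y_n)>0$ for all $n$. If $z\in H\cap B$, then for each $k$
$$\textstyle t_kf(y_k)\le\lim_j\sum_nt^j_nf(y_n)=f(z)\le0.$$
Thus all the $t_k$ vanish, and $z=0$ by \eqref{eq:series}.

(b) By Fact~\ref{fact:open}(a), the closed convex set $\overline{H-C}$
is not a neighbourhood of $0$. By the Baire theorem it is not
absorbing, so there is $u\in X$ with $\lambda u\notin H-C$ for all
$\lambda>0$. Take $\delta_n=1/n$ and let $z\in H\cap B$. By
completeness and \eqref{eq:series},
$$\textstyle\bigl(\sum_nt_n\delta_n\bigr)u=z-\sum_nt_nx_n\in H-C.$$
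Hence all the $t_n$ vanish, and $z=0$.
\end{proof}

We are ready for our main result.

\begin{theorem}\label{thm:main}
Let $A$ be a closed convex subset of a normed space $X$ and let
$a\in\partial A$. Assume that $X$ is complete or $A$ is a body. The
following assertions are equivalent.
\begin{enumerate}
\item[(i)] $a$ is a firm point of $A$.
\item[(ii)] If $B$ is a nonempty closed convex set with
$\m(A,B)=\{a\}$, $A_n\to A$ for the Attouch-Wets convergence,
$B_n\to B$ for the slice convergence, and \eqref{eq:approx} holds,
then $\|a_n-a\|\to0$.
\item[(iii)] If $B$ is a bounded closed convex set with
$A\cap B=\{a\}$, $u\in X$, $0<\delta_n\to0$ and
$a_n\in A\cap(B-\delta_nu)$, then $\|a_n-a\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is Theorem~\ref{thm:suff}. For
(ii)$\Rightarrow$(iii), take $A_n=A$, $B_n=B-\delta_nu$ and $b_n=a_n$.

To prove (iii)$\Rightarrow$(i), translate so that $a=0$ and suppose
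that $0$ is not firm. Recalling that $0$ is tangent at $0$, we find an
element $\xi$, tangent at $0$, to which Lemma~\ref{lem:select}
applies. It suffices to produce an evanescent sequence $\{x_n\}$ in
$A$, bounded away from $0$, and a set $H\supset A$ satisfying (a) or
(b) of Lemma~\ref{lem:partner}. Indeed, that lemma then gives
$A\cap B=\{0\}$ and $x_n\in A\cap(B-\delta_nu)$, contrary to (iii).

Suppose that (T1) holds with a functional $f$. Then $f(\xi)=0$ and
$A\subset H:=\{x\in X;\,f(x)\le0\}$. Lemma~\ref{lem:select}, with
$U(x_1,\dots,x_{n-1})=\{\eta\in X^{**};\,|f(\eta)|<1/n\}$, gives a
sequence satisfying (a).

Suppose now that (T2) holds. Then $A\subset D(\xi)$ is not a body, so
$X$ is complete. To each finite sequence $x_1,\dots,x_{k-1}$ in $A$
($k\ge1$) we attach a functional $f_k$ as follows. Put $x_0=0$ and
$z=\frac1k\sum_{i=0}^{k-1}x_i$. By (T2), there is $v\in X$ with
$\|v\|<k^{-2}$ and $z+v\notin D(\xi)$. Hence there is $f_k\in\SX$ such
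that
$$\textstyle f_k\bigl(\frac{z+v+\xi}2\bigr)>\sigma_k:=\sup f_k(A).$$
Rearranging, we get
$$\frac1k\sum_{i=0}^{k-1}\bigl(\sigma_k-f_k(x_i)\bigr)+\bigl(\sigma_k-f_k(\xi)\bigr)<f_k(v)<\frac1{k^2}.$$
Each bracket is nonnegative, and the one with $i=0$ equals $\sigma_k$.
Therefore
\begin{equation}\label{eq:fk}
\textstyle0\le\sigma_k<\frac1k,\qquad f_k(x_i)>-\frac1k\quad(i<k),\qquad f_k(\xi)>-\frac1k.
\end{equation}
A finite sequence $x_1,\dots,x_{n-1}$ determines $f_1,\dots,f_n$
through its initial segments. By the last inequality in \eqref{eq:fk},
$$\textstyle U(x_1,\dots,x_{n-1})=\{\eta\in X^{**};\ f_k(\eta)>-\frac1k\text{ for }k=1,\dots,n\}$$
is a weak$^*$ neighbourhood of $\xi$. Let $\{x_n\}$ be given by
Lemma~\ref{lem:select}. Then $f_k(x_n)>-1/k$ for \emph{all} $k$ and
$n$: for $n<k$ by \eqref{eq:fk}, and for $n\ge k$ by the choice of the
neighbourhoods. With $C=\cconv\{0,x_1,x_2,\dots\}$, we obtain
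$\sup f_k(A-C)\le2/k$ for every $k$. As $\|f_k\|=1$, it follows that
$0\notin\inte(A-C)$. Thus (b) holds with $H=A$.
\end{proof}

We turn to problems with more than one solution. Following \cite{BB},
a pair $(A,G)$ of intersecting closed convex sets is \emph{boundedly
regular} if $\dist(x_n,A\cap G)\to0$ for each bounded sequence
$\{x_n\}$ such that $\dist(x_n,A)+\dist(x_n,G)\to0$.

\begin{corollary}\label{cor:global}
Let $A\subset X$ be a nonempty closed convex set, where $X$ is
complete or $A$ is a body. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] Every boundary point of $A$ is firm.
\item[(ii)] The pair $(A,G)$ is boundedly regular for every closed
convex set $G$ that meets $A$.
\item[(iii)] If $\m(A,B)$ is nonempty and bounded, $A_n\to A$ and
$B_n\to B$ for the Attouch-Wets convergence, and \eqref{eq:approx}
holds, then $\dist(a_n,\m(A,B))\to0$.
\end{enumerate}
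\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii). We may assume that $0\in A\cap G$. If the pair
is not boundedly regular, there are bounded sequences
$\{x_n\}\subset A$ and $\{y_n\}\subset G$ with $\|x_n-y_n\|\to0$ and
$\inf_n\dist(y_n,A\cap G)>0$. Choose $R$ so that $C=G\cap RB_X$
contains $\{y_n\}$. By Fact~\ref{fact:open}(b), $0\notin\inte(A-C)$.
By Lemma~\ref{lem:dichotomy}, $A\cap C\subset\partial A$ and all
weak$^*$ cluster points of $\{x_n\}$ are tangent at $0$. They
therefore belong to $X$, so $\{x_n\}$ is relatively weakly compact. By
the Eberlein-\v Smulian theorem, a subsequence converges weakly to a
point of $A\cap C$. This point is firm, so the subsequence converges
in norm, a contradiction.

(ii)$\Rightarrow$(iii). Let $d$ and $G$ be as in \eqref{eq:G}, let
$M=\m(A,B)=A\cap G$, and let $p_n\in A_n$ converge to a point of $M$.
Then \eqref{eq:segment} holds, with the same proof. If
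$\dist(a_n,M)\not\to0$, then along a subsequence there are
$x_n\in[p_n,a_n]$ with $\dist(x_n,M)$ equal to a fixed $\epsilon>0$.
These points form a bounded sequence. By the Attouch-Wets convergence,
$\dist(x_n,A)\to0$ and
$\dist(x_n,G)\le\max\{\dist(x_n,B)-d,0\}\to0$. This contradicts (ii).

(iii)$\Rightarrow$(i). Assertion (iii) of Theorem~\ref{thm:main} holds
at each $a\in\partial A$.
\end{proof}

\section{Examples and final remarks}\label{sec:ex}

We begin by showing that each of the three obstructions in
Definition~\ref{def:firm} can occur alone. By Theorem~\ref{thm:main},
each case below gives rise to an unstable problem.

\begin{example}
(a) Let $A$ be the positive cone of $\ell_2$. Then $\wt A\subset X$,
but $0$ is not a Kadec-Klee point.

In the other two cases $X=\ell_1$, so all points are Kadec-Klee points
by the Schur property. Let $\xi\in X^{**}$ be a weak$^*$ cluster point
of the unit vectors $e_n$, and let $f=(1,1,\dots)$. All coordinate
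functionals vanish at $\xi$ and $f(\xi)=1$; hence $\xi\notin X$.

(b) Let $A=B_X$ and $a=e_1$. Then $\xi$ satisfies (T1) with the
functional $f$, while (T2) cannot occur. Thus a strongly exposed point
of a body need not be firm.

(c) Let $A$ be the positive cone and $a=(2^{-k})_k$. Since
$a\pm2^{-k}e_k\in A$ for all $k$, no functional supports $A$ at $a$,
and (T1) cannot occur. On the other hand, the coordinate functionals
show that $D(\xi)=A$, so $\xi$ satisfies (T2).
\end{example}

One might expect that, for a set with empty interior, the existence of
a firm point forces $\wt A\subset X$. Condition (T2) could then be
replaced by the simpler condition $\inte A=\emptyset$. The next
theorem shows that this is false in every separable nonreflexive
Banach space. The use of James' sequences to build large convex sets
with empty interior goes back to Matou\v skov\'a and Stegall
\cite{MS}; see also \cite{Ravasini} for the role of the weak$^*$
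closure of such sets.

\begin{theorem}\label{thm:exotic}
A separable Banach space $X$ is nonreflexive if and only if it
contains a noncompact bounded closed convex set $A$ with empty
interior all of whose points are firm. In that case $A$ can be chosen
so that it is not weakly compact and has a point at which no
functional supports it.
\end{theorem}

\begin{proof}
In a reflexive space, a bounded closed convex set consisting of
Kadec-Klee points is compact, since it is weakly sequentially compact.

Let $X$ be nonreflexive and let $\{v_n\}$ be dense in $X$. Fix
$\zeta\in X^{**}$ and $\theta$ with
$0<\theta<\dist(\zeta,X)\le\|\zeta\|<1$. Put $F_1=\{0\}$. Using
\eqref{eq:distF} and Fact~\ref{fact:bounded}, choose inductively
$f_n\in\SX$, $z_n\in B_X$ and $F_{n+1}$ so that
\begin{gather*}
f_n|_{F_n}=0,\qquad f_n(\zeta)>\theta,\qquad f_k(z_n)>\theta\quad(k\le n),\\
F_{n+1}=\mathrm{span}\,(F_n\cup\{z_n,v_n\}).
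\end{gather*}
The functions $\rho_k=\dist(\cdot,F_k)$ decrease with $k$, and they
are weak$^*$ lower semicontinuous on $X^{**}$ by \eqref{eq:distF}. For
$x\in X$ we have $|f_k(x)|\le\rho_k(x)\to0$. Define, on $X$,
$$\textstyle q(x)=\sum_{i\ge1}2^{-i}f_i(x)^2,\qquad
\phi_k(x)=f_k(x)-\rho_k(x)^2+2^{-k}\bigl(1-q(x)\bigr).$$
Each $\phi_k$ is concave and continuous. On $3B_X$ the function $q$ is
$6$-Lipschitz and each $\phi_k$ is $10$-Lipschitz. Consider the closed
convex set
$$A=\{x\in X;\ \phi_k(x)\ge0\text{ for all }k\in\N\}.$$
By lower semicontinuity,
\begin{equation}\label{eq:rho}
\rho_k(\xi)^2\le f_k(\xi)+2^{-k}\qquad(\xi\in\wt A,\ k\in\N).
\end{equation}

\emph{Step 1: elementary properties of $A$.} Taking $k=1$ in
\eqref{eq:rho} gives $A\subset2B_X$. If $x+rB_X\subset A$ with
$r\ge0$, then \eqref{eq:rho} gives $r\le f_k(x)+2^{-k}\to0$; so
$\inte A=\emptyset$.

We have $\theta z_n\in A$. Indeed, $q(\theta z_n)\le1$; for $k\le n$
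we have $f_k(\theta z_n)>\theta^2\ge\rho_k(\theta z_n)^2$; and for
$k>n$ both $f_k$ and $\rho_k$ vanish at $\theta z_n$. A weak cluster
point $z\in X$ of $\{\theta z_n\}$ would satisfy $f_k(z)\ge\theta^2$
for all $k$. Hence $A$ is not weakly compact.

For each $j$, the set $A$ contains a neighbourhood of $0$ in $F_j$,
because $\phi_k(0)>0$ for $k<j$ and $\phi_k=2^{-k}(1-q)$ on $F_j$ for
$k\ge j$. As $\bigcup_jF_j$ is dense, no functional supports $A$ at
$0$.

\emph{Step 2: each $a\in A$ is a Kadec-Klee point.} Let $x_n\in A$
converge weakly to $a$, and let $\epsilon>0$. Choose $k$ with
$f_k(a)+2^{-k}<\epsilon^2$. By \eqref{eq:rho},
$\dist(x_n,F_k)<\epsilon$ for large $n$. Since $\epsilon$ is arbitrary
and $F_k$ is finite-dimensional, the bounded sequence $\{x_n\}$ is
totally bounded. So it converges to $a$ in norm.

\emph{Step 3: no $\xi\in\wt A\setminus X$ is tangent at a point
$a\in A$.} It is enough to find $\delta>0$ such that
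\begin{equation}\label{eq:ball}
\textstyle\frac{a+\xi}2+\delta B_X\subset\wt A,
\end{equation}
since this inclusion excludes both (T1) and (T2). Put
$L=\dist(\xi,X)\in(0,2]$. By \eqref{eq:rho}, $f_k(\xi)\ge L^2-2^{-k}$
for all $k$. So we can fix $N$ with $\rho_N(a)<L/4$ and
$f_N(\xi-a)>L^2/2$. Let
$$c=\min\{L^2/16,\ 4^{-N}L^4/16\},\qquad\delta=c/10<1.$$
Fix $j>N$ and $u\in F_j$ with $\|u\|\le\delta$. The set
$$V=\{\eta\in X^{**};\ \rho_j(\eta)>3L/4,\ f_N(\eta-a)>L^2/2\}$$
is a weak$^*$ open neighbourhood of $\xi$. Let $x\in A\cap V$ and
$w=(a+x)/2$. Since $\rho_k$ is convex and nonnegative, $q$ is a
quadratic form, and $\phi_k(a),\phi_k(x)\ge0$, we have
\begin{equation}\label{eq:gap}
\textstyle\phi_k(w)\ge\frac14\bigl(\rho_k(x)-\rho_k(a)\bigr)^2+2^{-k}\,\frac14q(x-a)\qquad(k\in\N).
\end{equation}
Here $\frac14q(x-a)\ge2^{-N}L^4/16\ge2^Nc$, so $\phi_k(w)\ge c$ for
$k\le N$. For $N<k<j$ we have
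$\rho_k(x)-\rho_k(a)\ge\rho_j(x)-\rho_N(a)>L/2$, and again
$\phi_k(w)\ge c$. Hence $\phi_k(w+u)\ge c-10\delta=0$ for $k<j$. For
$k\ge j$, adding $u$ changes neither $f_k$ nor $\rho_k$, so
\eqref{eq:gap} gives
$$\phi_k(w+u)=\phi_k(w)-2^{-k}\bigl(q(w+u)-q(w)\bigr)\ge2^{-k}(c-6\delta)\ge0.$$
Thus $\frac{a+x}2+u\in A$ for all $x\in A\cap V$. Passing to the
weak$^*$ closure, we get $\frac{a+\xi}2+u\in\wt A$. The vectors $u$
considered, as $j$ varies, are dense in $\delta B_X$, and
\eqref{eq:ball} follows.
\end{proof}

By Corollary~\ref{cor:global}, the set just constructed forms a
boundedly regular pair with every closed convex set that meets it,
although it has no interior points and is not weakly compact.

Next we consider the two set convergences in Theorem~\ref{thm:suff}.
Among the sequences $\{B_n\}$ that approximate every point of $B$, the
slice convergent ones are the only ones for which the theorem holds,
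even if we restrict it to LUR points.

\begin{proposition}
Let $B$ and $B_n$ ($n\in\N$) be nonempty closed convex subsets of a
Banach space, with $\dist(x,B_n)\to0$ for each $x\in B$. Suppose that
$\{B_n\}$ is not slice convergent to $B$. Then there are a bounded
body $A$, an LUR point $a$ of $A$ with $A\cap B=\{a\}$, a subsequence
$\{B_{n_k}\}$, and points $y_k\in A\cap B_{n_k}$ with
$\inf_k\|y_k-a\|>0$.
\end{proposition}

\begin{proof}
The first assumption gives $\limsup_n\dist(W,B_n)\le\dist(W,B)$ for
every nonempty $W$. Hence there are a bounded closed convex set $W$, a
number $r$ and a subsequence such that
$\dist(W,B_{n_k})<r<\dist(W,B)$. The bounded convex set $K=W+rB_X$
contains points $y_k\in B_{n_k}$, and $\dist(K,B)>0$. So
$\sup f(B)<\inf f(K)$ for some $f\in\SX$. By the Bishop-Phelps theorem
\cite[Theorem~2]{BP}, whenever a closed convex set $B$ and a bounded
set $K$ are separated in this way, there are $g\in\SX$ and $a\in B$
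with $g(a)=\sup g(B)<\inf g(K)$. Translate so that $a=0$.

Choose $c>0$ so small that $\psi(x)=g(x)-c\|x\|^2$ is positive on $K$.
Then $A=\{x;\,\psi(x)\ge0\}$ is a bounded body containing $K$, with
$A\cap B=\{0\}$ and $0\in\partial A$. The function $\psi$ vanishes on
$\partial A$ and is $L$-Lipschitz on $A$ for some $L$. For
$y\in\partial A$ we thus have
$$c\|y\|^2/4=\psi(y/2)\le L\,\dist(y/2,\partial A),$$
so $0$ is an LUR point. Finally, $\|y_k\|\ge\dist(K,B)$.
\end{proof}

For the sequence $\{A_n\}$, on the contrary, slice convergence is not
enough.

\begin{example}
In $X=\ell_2$, let $A=B_X$, $B_n=B=\{x;\,e_1^*(x)\ge1\}$ and
$A_n=\conv(A\cup\{e_1+e_{n+1}\})$. We have $A\subset A_n$ and
$\sup f(A_n)\to\sup f(A)$ for every $f\in X^*$. By the separation
theorem, $A_n\to A$ for the slice convergence. The set $A\cap B$
consists of the LUR point $e_1$, but $e_1+e_{n+1}\in A_n\cap B_n$.
\end{example}

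Our lemmas also settle the problem with three sets, where the answer
is different.

\begin{proposition}
Let $A$ be a closed convex subset of a normed space $X$ and let
$a\in A$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $a$ is a Kadec-Klee point of $A$ and $\wt A\subset X$.
\item[(ii)] If $A\cap B\cap C=\{a\}$, $A_n\to A$ for the Attouch-Wets
convergence, $B_n\to B$ and $C_n\to C$ for the slice convergence, and
$a_n\in A_n$ satisfy $\dist(a_n,B_n)+\dist(a_n,C_n)\to0$, then
$\|a_n-a\|\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a=0$. Assume (i) and suppose that $a_n\not\to0$. Construct $x_n$
and $w_n$ as in the proof of Theorem~\ref{thm:suff}. The argument
given there, applied with $d=0$ to $B$ and to $C$, shows that each
weak$^*$ cluster point of $\{x_n\}$ lies in
$\wt A\cap\wt B\cap\wt C$. This set equals $\{0\}$ because
$\wt A\subset X$. So $\{w_n\}$ is weakly null but not norm null, a
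contradiction.

If (i) fails, then $X$ is infinite-dimensional and
Lemma~\ref{lem:select} applies to some $\xi$. Choose $f\in\SX$ with
$f(\xi)=0$. We obtain an evanescent sequence $\{x_n\}$ in $A$, bounded
away from $0$, with $f(x_n)\to0$. Let $C=\{x;\,f(x)\le0\}$ and take
$B$, $u$, $\delta_n$ from Lemma~\ref{lem:partner}(a). Then
$A\cap B\cap C=\{0\}$ and $x_n\in A\cap(B-\delta_nu)\cap C$, so (ii)
fails.
\end{proof}

For a body, $\wt A\subset X$ means that $X$ is reflexive. Since the
last proof uses only translations, the analogue of
\cite[Theorem~4.5]{DMM} for three sets with a single common point
holds in reflexive spaces and fails at every LUR point in all other
normed spaces.

\begin{remark}
The assumption ``$X$ is complete or $A$ is a body'' cannot be omitted
from Theorem~\ref{thm:main}. Let $X=c_{00}$ with the supremum norm,
$A=\{x;\,|x(k)|\le1/k\text{ for all }k\}$ and $a=0\in\partial A$. As
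$A$ is absorbing, the only convex set $B$ with $A\cap B=\{0\}$ is
$\{0\}$, so (iii) holds. However, $\xi=(1/k)_k$ belongs to
$\wt A\setminus X$, and $D(\xi)\subset3A$ has empty interior. Hence
$0$ is not firm.
\end{remark}

\end{document}
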